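# Identifying Latent Stochastic Differential Equations Through Many-to-One Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that latent stochastic differential equations (SDEs) are identifiable without an injective decoder. In the Euler–Maruyama model of Hasan, Pereira, Farsiu and Tarokh, let the true decoder be any Borel map that is at most $N$-to-one. Under a nonsingularity condition on the drift, the law of $\lfloor\log_2N\rfloor+2$ consecutive observations determines the latent dimension, and determines the decoder up to an isometry. This number is optimal for every $N$. For an almost everywhere differentiable drift, the condition holds at all but countably many step sizes. One further observation determines the drift if the decoder has no symmetry, and a window about twice as long determines it up to the symmetries in general. Analytic decoders are determined by two observations for any $N$. For bounded decoders, we also give conditions under which the noise law may be entirely unknown.

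## I. Introduction

Variational autoencoders (VAEs) describe a sequence of images or sensor readings by a few hidden coordinates. Those coordinates, and the dynamics fitted to them, have scientific meaning only if the data determine them.

To fix the setting, consider observations

$$X_t=f(Z_t)+\epsilon_t,\qquad t=0,1,2,\dots,\tag{1}$$

where $Z_t$ follows a discretized SDE with unknown drift, the decoder $f$ is unknown, and the $\epsilon_t$ are i.i.d. and independent of the latent process. Hasan et al. [1, Theorem 5] showed that two consecutive observations determine the model up to an isometry, provided that $f$ is injective and differentiable.

Injectivity fails in simple situations. A video of $q$ identical balls is generated by a $q!$-to-one map, an intensity sensor loses signs, and nothing prevents a trained network from folding its latent space. The inverse $f^{-1}$, on which the proof in [1] rests, is then unavailable, and even the whole observed trajectory may fail to reveal the latent state. We show that the model is still identifiable.

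1. If the true decoder is at most $N$-to-one, then $\lfloor\log_2N\rfloor+2$ observations determine it up to an isometry, among all finite-to-one decoders of all latent dimensions. Slightly longer windows determine the drift (Theorem 3). The decoder need not be continuous, generic, or injective over any part of its image.
2. One observation fewer is not enough, even for Brownian motion and smooth decoders (Theorem 4).

After reviewing related work, we define the problem and the corresponding VAE. We then state the identifiability results, consider some cases of practical interest, and give examples that delimit the assumptions. The longer proofs are in the appendices.

## II. Related Work

The result of [1] builds on the identifiable VAE of Khemakhem et al. [2], and most later work shares its injectivity assumption. In [3], affine identifiability is proved for nonlinear Gaussian transitions and general injective emissions. In [4], two diffusion regimes are used to identify the coordinates of a continuous-time SDE observed through a diffeomorphism. Unknown noise is treated in [5], [6]. The deconvolution argument for Theorem 8 comes from those papers, and our contribution there is to verify its nondegeneracy hypothesis for many-to-one decoders.

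The closest attempts to remove injectivity are of two kinds. Kivva et al. [7] identify a Gaussian mixture prior through a piecewise affine, *weakly injective* decoder, and [8] extends this to switching dynamical systems. Weak injectivity requires unique preimages over an open part of the image, which excludes $z\mapsto|z|$, and stronger injectivity is used to identify the decoder itself. Chen et al. [9] allow a non-invertible decoder, but assume that the latent state is a function of finitely many observations. This fails for Brownian motion observed through $|z|$.

Several classical ideas enter our proof. Linear relations between laws of the future are the standard tool for functions of finite Markov chains [10], [11]. Shrinking a set of candidate states by successive outputs goes back to Moore's experiments on automata [12]. Our logarithmic window and parity example have counterparts in the reconstruction of subsets of a finite group from their decks [13], [14]. To separate the branches of the decoder, we use Ax's theorem [15].

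To our knowledge, no earlier result identifies a nonlinear latent SDE model through an arbitrary finite-to-one decoder, or finds the number of observations required.

## III. Stochastic Differential Equations

We consider Itô equations $dZ=\mu(Z)\,dt+dW$ in $\mathbb R^d$, where $W$ is a Wiener process. SDEs with a reducible diffusion coefficient can be brought to this form by a change of latent variables [1, Theorem 2]. As in [1], the statistical model is the Euler–Maruyama chain with a known step $\Delta>0$:

$$Z_{t+1}=m(Z_t)+\sqrt\Delta\,\xi_{t+1},\qquad m(z)=z+\Delta\mu(z).\tag{2}$$

The $\xi_t$ are independent standard Gaussian vectors, and $Z_0$ is independent of them with density $p_\gamma$. All our results concern this chain.

## IV. Problem Definition

A *model* $\phi=(f,\mu,\gamma)$ consists of Borel maps $f:\mathbb R^d\to\mathbb R^n$ and $\mu:\mathbb R^d\to\mathbb R^d$, and a density $p_\gamma$. Two models *agree on $K$ observations* if they give the same law to $(X_0,\dots,X_{K-1})$.

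**Problem 1.** Given the true model $\phi^*$, with latent dimension $d^*$, describe the models that agree with it on $K$ observations.

Call an isometry $g$ a *symmetry* of $f$ if $f\circ g=f$ almost everywhere (a.e.). There are two unavoidable ambiguities.

**Proposition 1.** *The following changes preserve the law of the observed process.*

1. *Replacing $(f,m,p_\gamma)$ by $(f\circ\iota,\ \iota^{-1}\circ m\circ\iota,\ p_\gamma\circ\iota)$, for an isometry $\iota$.*
2. *Replacing $m$ by $g\circ m$, for a symmetry $g$ of $f$ that commutes with $m$.*

*Proof.* Use the latent processes $\iota^{-1}Z_t$ and $g^tZ_t$. Their innovations are orthogonal images of the $\xi_t$. ∎

We say that $f$ is *finite-to-one* if its restriction to some Borel set of full measure has finite fibers. It is *at most $N$-to-one* if these fibers have at most $N$ points. We say that $m$ is *nonsingular* if preimages of Lebesgue null sets are null. These conditions are easy to meet.

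**Lemma 2.**

1. *If $\mu$ is differentiable a.e., then $m$ is nonsingular for all but countably many $\Delta$. If $\mu$ is $\kappa$-Lipschitz and $\kappa\Delta<1$, then $m$ is nonsingular and injective.*
2. *Let $f$ be a neural network with piecewise polynomial, sigmoid, tanh or softplus activations. If its Jacobian has rank $d$ a.e., then $f$ is at most $N$-to-one for some $N$. With analytic activations, rank $d$ at one point suffices.*
3. *A map that is at most $N$-to-one has at most $N$ symmetries.*

*Proof.* See Appendix A. ∎

## V. A VAE on Longer Windows

The VAE of [1] is trained on pairs. For windows $\mathbf X=(X_0,\dots,X_{K-1})$ and $\mathbf Z=(Z_0,\dots,Z_{K-1})$, and noise with density $p_\epsilon$, the generative model becomes

$$p_\phi(\mathbf X,\mathbf Z)=p_\gamma(Z_0)\prod_{t=1}^{K-1}p_\mu(Z_t\mid Z_{t-1})\prod_{t=0}^{K-1}p_\epsilon(X_t-f(Z_t)),$$

where $p_\mu$ is the Gaussian transition density of (2). For an encoder $q_\psi(\mathbf Z\mid\mathbf X)$, the population negative evidence lower bound equals, up to a constant,

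$$\mathcal L(\phi,\psi)=D_{KL}\big(p_{\phi^*}(\mathbf X)\,\|\,p_\phi(\mathbf X)\big)+\mathbb E_{\phi^*}D_{KL}\big(q_\psi(\cdot\mid\mathbf X)\,\|\,p_\phi(\cdot\mid\mathbf X)\big).\tag{3}$$

## VI. Identifiability

Let $\Gamma$ be the group of symmetries of $f^*$, and put $r=\lfloor\log_2N\rfloor$.

**Theorem 3.** *Assume the following.*

1. *The noise law is common to all models, and its characteristic function is nonzero on a dense set.*
2. *$f^*$ is at most $N$-to-one.*
3. *$m^*$ is nonsingular.*

*Let $\phi$ be any model, of any latent dimension $d$, with a finite-to-one decoder.*

*(a) If $\phi$ and $\phi^*$ agree on $r+2$ observations, then $d=d^*$ and there is an isometry $\iota(z)=Qz+b$ such that*

$$f(z)=f^*(Qz+b)\quad\text{a.e.}\tag{4}$$

*(b) If they agree on $2r+3$ observations, then $\iota$ can be chosen so that, in addition,*

$$\iota(m(z))\in\{g(m^*(\iota z)):g\in\Gamma\}\quad\text{a.e.}\tag{5}$$

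*(c) If $\Gamma$ is trivial and they agree on $r+3$ observations, then*

$$\mu(z)=Q^\top\mu^*(Qz+b)\quad\text{a.e.}\tag{6}$$

*If, moreover, $z\mapsto(f^*(z),m^*(z))$ is injective on a set of full measure, then*

$$p_\gamma(z)=p_{\gamma^*}(Qz+b)\quad\text{a.e.}\tag{7}$$

The proof is in Appendix C, and rests on a classification of linear relations between laws of the future, given in Appendix B.

For $N=1$, part (a) uses two observations. The law of $(\iota Z_0,\iota Z_1)$ is then determined, which gives (7), and gives (6) where $p_\gamma>0$. This is the conclusion of [1, Theorem 5], in the a.e. form suited to Borel parameters. In one respect our hypothesis is stronger: Lemma 2 excludes countably many step sizes, whereas [1] excludes finitely many.

**Theorem 4.** *For every $N\ge1$ there are two models with zero drift and smooth, at most $N$-to-one decoders that agree on $r+1$ observations, although no isometry satisfies (4).*

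The construction is in Section VIII. Following the argument of [2], we also obtain a consequence for training.

**Corollary 5.** *Assume conditions 1–3. Suppose that the model family contains $\phi^*$ and has only finite-to-one decoders, and that the encoder family contains the true posterior. Then every minimizer of (3) satisfies the conclusions of Theorem 3 for the window length $K$.*

*Proof.* The minimum of (3) is zero, so its first term vanishes at a minimizer. ∎

## VII. Practical Considerations

### A. Analytic decoders

For networks with analytic activations, the window need not grow with $N$.

**Theorem 6.** *Assume conditions 1 and 3, and let $f$ and $f^*$ be real analytic and finite-to-one. Agreement on two observations implies $d=d^*$ and (4). If $\Gamma$ is trivial, agreement on three implies (6).*

### B. Indistinguishable objects

Identical objects give the decoder a nontrivial symmetry group. When the step is small, the resulting ambiguity in (5) disappears, even if the objects obey different dynamics.

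**Corollary 7.** *In Theorem 3(b), suppose that both drifts are $\kappa$-Lipschitz and $\kappa\Delta<2/(N+2)$. Then (6) holds.*

### C. Unknown observation noise

Image decoders are usually bounded, and this can replace condition 1.

**Theorem 8.** *Suppose that in each of $\phi$ and $\phi^*$ the decoder is bounded, is at most $N$-to-one and has no nontrivial symmetry, and the map $m$ is nonsingular and injective. Allow the two noise laws to be arbitrary. If the models agree on $r+3$ observations, then $d=d^*$ and there is $c\in\mathbb R^n$ such that $\epsilon$ has the law of $\epsilon^*+c$, and (4), (6), (7) hold with $f+c$ in place of $f$.*

These three results are proved in Appendix D.

## VIII. Examples

### A. The window cannot be shortened

*Proof of Theorem 4.* If $r=0$, take the decoders $z$ and $2z$ with suitably rescaled priors.

Let $r\ge1$ and $d=r$, and write $|z|$ for the vector of absolute values. Put $\chi_i(z)=\operatorname{sgn}z_i$ for $1\le i\le r$, and $\chi_0=\chi_1\cdots\chi_r$. Choose disjoint closed balls $B,B_0,\dots,B_r$ in the open positive orthant, and nonzero smooth functions $a_i$ supported in $B_i$. Define

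$$f^\pm(z)=\Big(z_1^2,\dots,z_r^2,\ \pm a_0(|z|)\chi_0(z)+\sum_{i=1}^ra_i(|z|)\chi_i(z)\Big).$$

These maps are smooth and at most $2^r$-to-one. In both models take zero drift, and a prior that depends only on $|z|$ and vanishes unless $|z|\in B$.

The points $|Z_1|,\dots,|Z_r|$ miss at least one of the $r+1$ balls $B_i$. Let $i$ be the least missed index. If $i=0$, put $\tilde Z_t=Z_t$. Otherwise, obtain $\tilde Z_t$ by reversing the sign of coordinate $i$ at all times. Each sign reversal preserves the law of the path and the value of $i$, so $(\tilde Z_t)_{t\le r}$ has the law of $(Z_t)_{t\le r}$.

Reversing coordinate $i$ changes only $\chi_0$ and $\chi_i$, and $a_i$ vanishes along the path. In both cases, therefore, $f^+(\tilde Z_t)=f^-(Z_t)$ for $t\le r$, and the models agree on $r+1$ observations.

Suppose that $f^-=f^+\circ\iota$. The first $r$ components force $\iota$ to be a change of coordinate signs. The last component over $B_1,\dots,B_r$ forces every sign to be positive. This is impossible, since $f^+\ne f^-$. ∎

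### B. Fibers of positive dimension

Finiteness of the fibers cannot simply be dropped. Let $\Delta=1$, $A=\operatorname{diag}(1/2,1/3)$, $v=(1,-1)^\top$ and $P_\delta=I+\delta vv^\top$. For small $\delta$, the matrix $\Sigma_\delta=P_\delta-AP_\delta A$ is positive definite. Let $V_{t+1}=AV_t+\Sigma_\delta^{1/2}\xi_{t+1}$ be stationary, so that its covariance is $P_\delta$.

The Gaussian process $\mathbf 1^\top V_t$ has autocovariances $\mathbf 1^\top A^h\mathbf 1$, which do not depend on $\delta$. In the coordinates $Z_t=\Sigma_\delta^{-1/2}V_t$, it has the form (1)–(2) with a linear decoder of squared norm $\mathbf 1^\top\Sigma_0\mathbf 1-\delta/36$. These decoders are not related by isometries.

### C. Singular steps

If $\mu(z)=-z/\Delta$ and $Z_0\sim\mathcal N(0,\Delta I)$, the latent states are i.i.d. Composing $f$ with any map that preserves their law leaves the observed law unchanged. Hence condition 3 cannot be dropped either.

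## IX. Discussion

Losing injectivity costs a latent SDE model a logarithmic number of additional observations, and for the decoder we have found that number exactly. Theorem 4 shows that training on pairs can be insufficient regardless of the amount of data.

Three cases remain open: countably infinite fibers, as for angular variables; decoders that collapse a region, as under complete occlusion; and exact SDE transitions in place of (2). We also do not know whether the windows in Theorem 3(b) and (c) are optimal.

## Appendix A. Proof of Lemmas

### A.1 Proof of Lemma 2

(1) Each point of differentiability lies in at most $d$ of the sets $\{\det(I+\Delta D\mu)=0\}$. Their Gaussian measures therefore sum to at most $d$, so only countably many are non-null. For any other $\Delta$, almost all of $\mathbb R^d$ is a countable union of sets on which $\|m(z)-m(z')\|\ge c\|z-z'\|$ for some $c>0$. The inverses on these sets are Lipschitz, and so map null sets to null sets. In the Lipschitz case, the inequality holds globally with $c=1-\kappa\Delta$.

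(2) Such a network is definable in the real exponential field, which is o-minimal [16]. Definable maps are $C^1$ off a closed null set, and the members of a definable family have boundedly many connected components [17]. On the definable open set where $f$ is $C^1$ of rank $d$, the fibers are discrete, and hence of bounded size. A nonzero analytic minor is nonzero a.e., which gives the last claim.

(3) Given $N+1$ distinct symmetries, for a.e. $z$ their values at $z$ would be distinct points of one fiber in the given set of full measure. ∎

### A.2 Separating exponentials

All measure spaces below are $\sigma$-finite. A *piece* is a measurable subset of positive measure. We often use *exhaustion*: if every piece contains a piece with some property, then almost all of the space is a countable union of such pieces.

A map into $\mathbb R^d$ is *diffuse* if preimages of Lebesgue null sets are null. Its values on any piece affinely span $\mathbb R^d$.

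An *analytic ball* is the image of an open ball of $\mathbb R^q$, $q\ge0$, under a real analytic embedding. A measurable map $\Phi:\Omega\to\mathbb R^M$ is *irreducible* if it takes values in an analytic ball $\mathcal X$ with the following property: every analytic function on $\mathbb R^M$ that vanishes at $\Phi(x)$ for all $x$ in some piece vanishes on $\mathcal X$.

**Lemma A.1.** *Every measurable map from a piece into $\mathbb R^M$ is irreducible on a smaller piece.*

*Proof.* Take an analytic ball $\mathcal X$ of least dimension $q$ such that $\Phi^{-1}(\mathcal X)$ is a piece. Let $F$ be analytic and not identically zero on $\mathcal X$. In the coordinates of $\mathcal X$, each zero of $F$ lies in one of the sets $\{\partial^\alpha F=0,\ \nabla\partial^\alpha F\ne0\}$. These are countable unions of analytic balls of dimension $q-1$, so their preimages are null. ∎

Let $U,V$ be open balls, and let $\mathcal R$ be the ring of finite sums $\sum\alpha_i(\xi)\beta_i(\eta)$, with $\alpha_i$ analytic on $U$ and $\beta_i$ analytic on $V$. Call a function *additive* if it has the form $\alpha(\xi)+\beta(\eta)$.

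**Lemma A.2.** *If $\varphi_1,\dots,\varphi_L\in\mathcal R$ and no difference $\varphi_i-\varphi_j$, $i\ne j$, is additive, then the $e^{\varphi_i}$ are linearly independent over $\mathcal R$.*

*Proof.* We use the following consequence of Ax's theorem [15]. If $\psi_1,\dots,\psi_s$ are $\mathbb Q$-linearly independent power series in finitely many variables, with zero constant terms, then $\mathbb C(\psi_1,\dots,\psi_s,e^{\psi_1},\dots,e^{\psi_s})$ has transcendence degree at least $s$ over $\mathbb C$.

Suppose there is a nontrivial relation $\sum a_ie^{\varphi_i}=0$ with $a_i\in\mathcal R$, and take a shortest one. It has at least two terms. Differentiate in any coordinate and eliminate the first term. Minimality gives

$$a_1(\partial a_2+a_2\partial\varphi_2)=a_2(\partial a_1+a_1\partial\varphi_1).$$

Put $\varphi=\varphi_2-\varphi_1$. Then $a_2e^\varphi/a_1$ is locally constant where $a_1\ne0$, so $a_2e^\varphi=Ca_1$ on $U\times V$ by analyticity.

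Let $\mathbb K$ be the field generated over $\mathbb C$ by the finitely many functions of $\xi$ occurring in $a_1,a_2,\varphi$. Fix $\xi_0\in U$ and a ball $V'\subset V$ on which $a_2(\cdot,\eta)\not\equiv0$. For $\eta\in V'$, both $\psi_\eta=\varphi(\cdot,\eta)-\varphi(\xi_0,\eta)$ and $e^{\psi_\eta}$ belong to $\mathbb K$.

Since $\mathbb K$ has finite transcendence degree, the $\psi_\eta$ span a finite-dimensional space over $\mathbb Q$, and so form a countable set. For each $\xi$, the continuous function $\eta\mapsto\psi_\eta(\xi)$ has countable range and is therefore constant. Thus $\varphi$ is additive on $U\times V'$, and by analyticity on $U\times V$. This is a contradiction. ∎

**Lemma A.3.** *Suppose that the finite sum*

$$\sum_ia_i(x)b_i(y)e^{u_i(x)\cdot v_i(y)}$$

*vanishes for a.e. $(x,y)\in\Omega\times\Omega'$, where the common dimension of $u_i$ and $v_i$ may depend on $i$. Suppose that all the $a_i,u_i$ are components of one irreducible map on $\Omega$, and all the $b_i,v_i$ are components of one on $\Omega'$. Then the indices split into groups such that each group sums to zero everywhere, and the function*

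$$\big(u_i(x)-u_i(x_0)\big)\cdot\big(v_i(y)-v_i(y_0)\big)\tag{A.1}$$

*of $(x,x_0,y,y_0)$ is the same for all $i$ in a group.*

*Proof.* By Fubini's theorem and irreducibility, applied in each variable in turn, the identity holds on the product of the two analytic balls. Group the phases $u_i\cdot v_i$ modulo additive functions. The sum over a group is an element of $\mathcal R$ times the exponential of one of its phases, so it vanishes by Lemma A.2. Finally, (A.1) is the mixed difference of the phase, and additive functions have zero mixed difference. ∎

## Appendix B. Relations Between Laws of the Future

In Appendices B and C, we divide the latent variables by $\sqrt\Delta$, so that the innovations have the standard Gaussian density $G$. This rescaling conjugates isometries to isometries.

Write $Y_t=f(Z_t)$. Let $\Lambda^k(z)$ be the law of $(Y_0,\dots,Y_{k-1})$ given $Z_0=z$, and let $\Pi^k(u)$ be its law when $Z_0\sim\mathcal N(u,I)$. With $\Pi^0=1$,

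$$\Lambda^k(z)=\delta_{f(z)}\otimes\Pi^{k-1}(m(z)),\qquad\Pi^k(u)=\int G(z-u)\Lambda^k(z)\,dz.\tag{B.1}$$

### B.1 Sheets and blocks

Fix two models with finite-to-one decoders. Let $\rho$ be the average of the images of the standard Gaussian measures under the two decoders.

By the Lusin–Novikov and Lusin–Souslin theorems [18, 18.10 and 15.2], the domain of a Borel map with countable fibers splits into countably many Borel sets on which the map is injective, with Borel image and inverse. For each decoder, choose such sets $S_j$, bounded and partitioning a set of full measure on which the fibers are finite.

Let $z_j$ be the inverse of $f|_{S_j}$, and let $w_j$ be the $\rho$-density of the image of Lebesgue measure on $S_j$. Set both to zero outside $f(S_j)$. Call sheet $j$ *active* at $y$ if $w_j(y)>0$. Finitely many sheets are active at each $y$, and $z_j$ is diffuse on $\{w_j>0\}$. For integrable $\psi$,

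$$\int\psi(z)\Lambda^k(z)(C\times D)\,dz=\int_C\sum_jw_j(y)\psi(z_j(y))\,\Pi^{k-1}(m(z_j(y)))(D)\,\rho(dy).\tag{B.2}$$

Throughout, $D$ ranges over a countable algebra generating the Borel sets. In particular, $\Pi^k(u)(dy\times D)$ has $\rho$-density

$$h(u;y,D)=G(u)\sum_j\beta_j(y,D)\,e^{u\cdot z_j(y)},\tag{B.3}$$

where $\beta_j=w_je^{-\|z_j\|^2/2}\,\Pi^{k-1}(m(z_j))(D)$. When $k=1$, we have $\beta_j>0$ for every active sheet.

In the sums below, each index $l$ is assigned to one of the two models, and $f_l,m_l,\Lambda_l,\Pi_l,h_l$ refer to that model. Given points $\zeta_l$, group the indices into *blocks* according to the value of $f_l(\zeta_l)$. By (B.1),

$$\sum_lc_l\Lambda^k_l(\zeta_l)=0\iff\sum_{l\in J}c_l\Pi_l^{k-1}(m_l(\zeta_l))=0\ \text{ for every block }J.\tag{B.4}$$

### B.2 Classification of relations

The next result turns a relation with varying coefficients, valid only on a piece, into an identity with constant coefficients on the whole latent space.

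**Proposition B.1.** *Let $k\ge1$, and suppose that both models have dimension $d$. If $k\ge2$, suppose also that both maps $m$ are nonsingular. Let $u_1,\dots,u_L:\Omega\to\mathbb R^d$ be diffuse on a piece $\Omega$, and put*

$$W(x)=\Big\{c\in\mathbb R^L:\sum_lc_l\Pi^k_l(u_l(x))=0\Big\}.$$

*On some smaller piece there are a partition of the indices into classes $C$, diffuse maps $u_C$, and isometries $\iota_l$, such that $u_l=\iota_l\circ u_C$ for $l\in C$, and $c\in W(x)$ if and only if*

$$\sum_{l\in C}c_l\Lambda^k_l(\iota_lz)=0\quad\text{for a.e. }z\in\mathbb R^d\text{ and every class }C.\tag{B.5}$$

*In particular, $W(x)$ is constant on that piece.*

*Proof.* Since $\Pi^k(\iota u)=\int G(z-u)\Lambda^k(\iota z)\,dz$ for every isometry $\iota$, condition (B.5) is sufficient. We construct the classes and prove necessity by induction on $k$, in three steps.

*Step (I): reduction to affinely related points.* The orthogonal projector $R(x)$ onto $W(x)$ is measurable. Indeed, let $\pi_i(x)$ be the vector of masses that the $\Pi^k_l(u_l(x))$ give to the $i$-th set of a countable generating algebra, and put $M=\sum_i2^{-i}\pi_i\pi_i^\top$. Then $W=\ker M$ and $R=\lim_j(I+jM)^{-1}$.

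By Lemma A.1, shrink $\Omega$ so that the map with components $u_l$ and $R_{li}G(u_l)$ is irreducible. Write $l\approx l'$ if $u_l$ is an invertible affine function of $u_{l'}$ on $\Omega$.

Fix $D$ and a column $c(x)$ of $R(x)$. For a.e. $(x,y)$,

$$\sum_lc_l(x)h_l(u_l(x);y,D)=0.\tag{B.6}$$

Every piece of the $y$-space contains a piece on which the active sheets are fixed and their $\beta_j,z_j$ form an irreducible map. There, expand (B.6) using (B.3) and apply Lemma A.3.

Suppose that summands with indices $l$ and $l'$ share a group. The sheets are diffuse, so their increments span $\mathbb R^d$, and (A.1) shows that $u_l$ is an affine function of $u_{l'}$. This function is invertible because $u_l$ is diffuse. Thus $l\approx l'$.

By exhaustion in $y$, (B.6) holds separately for each $\approx$-class, for every $x\in\Omega$ and a.e. $y$. So $W(x)$ is the direct sum of the relation spaces of the $\approx$-classes. We may therefore assume that

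$$u_l=A_lu+b_l,$$

with $u$ diffuse and every $A_l$ invertible.

*Step (II): a basis of exponential polynomials.* Let $\mathcal E$ be the integral domain of finite sums $\sum_\tau p_\tau e^{\tau\cdot u}$, with $p_\tau\in\mathbb R$ and $\tau\in\mathbb R^d$. Let $\mathbb F$ be its field of fractions, and put $T(u)=\operatorname{diag}(e^{\|A_lu\|^2/2})$. By (B.3), the vector

$$E(u;y,D)=T(u)\big(h_l(A_lu+b_l;y,D)\big)_l$$

belongs to $\mathcal E^L$ as a function of $u$.

Apply Fubini's theorem to the projector onto $W(x)$. This gives a set $\mathcal Y$ of full $\rho$-measure such that, for each $y\in\mathcal Y$ and each $D$, the vector $E(u(x);y,D)$ is orthogonal to $T(u(x))^{-1}W(x)$ for a.e. $x$. Let $\mathcal V\subset\mathbb F^L$ be the span of these $E(\cdot\,;y,D)$, and let $q=\dim\mathcal V$.

A nonzero element of $\mathcal E$ is nonzero at $u(x)$ for a.e. $x$, since $u$ is diffuse. Applied to a $q\times q$ minor, this gives $\dim W(x)\le L-q$ a.e.

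Choose $P^1,\dots,P^{L-q}\in\mathcal E^L$ forming a basis of the annihilator of $\mathcal V$. Integrating in $y$ shows that each such $P$ satisfies

$$\sum_lP_l(u)\,e^{\|A_lu\|^2/2}\,\Pi^k_l(A_lu+b_l)=0\quad\text{for all }u\in\mathbb R^d.\tag{B.7}$$

The vectors $T(u(x))P^i(u(x))$ thus lie in $W(x)$. They are independent for a.e. $x$, again by a minor, so they span $W(x)$ a.e.

*Step (III): separation of Gaussians.* Put $\Sigma_l=A_l^\top A_l$, and let $G_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. The substitution $z=b_l+A_l^{-\top}s$ gives

$$e^{\|A_lu\|^2/2}\,\Pi^k_l(A_lu+b_l)=\int e^{u\cdot s}G_{\Sigma_l}(s)\,\Lambda^k_l(b_l+A_l^{-\top}s)\,ds.$$

For one of the basis vectors $P$, write $P_l=\sum_\tau p_{l\tau}e^{\tau\cdot u}$. Uniqueness of the two-sided Laplace transform turns (B.7) into

$$\sum_{l,\tau}p_{l\tau}G_{\Sigma_l}(s-\tau)\,\Lambda^k_l\big(b_l+A_l^{-\top}(s-\tau)\big)=0\quad\text{for a.e. }s.\tag{B.8}$$

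Consider the space of linear relations among the finitely many measures $\Lambda_l^k(\cdots)$ in (B.8), indexed by $(l,\tau)$. We claim that every piece of $\mathbb R^d$ contains a piece on which this space equals a fixed $W_0$. First make the partition into blocks constant. If $k=1$, the claim follows from (B.4). If $k\ge2$, the points $m_l(b_l+A_l^{-\top}(s-\tau))$ are diffuse in $s$ by nonsingularity. The claim then follows from (B.4) and the induction hypothesis, applied to each block in turn.

On such a piece, the vector $(p_{l\tau}G_{\Sigma_l}(s-\tau))_{l,\tau}$ lies in $W_0$ for a.e. $s$. Distinct Gaussian densities are linearly independent on any piece: a relation extends to $\mathbb R^d$ by analyticity, and along a generic ray one term dominates. Testing against $W_0^\perp$, we find that the coefficient vector of each density $G_\Sigma(s-\tau)$ lies in $W_0$. By exhaustion and a translation of $s$, for every $\Sigma$ and $\tau$,

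$$\sum_{l:\Sigma_l=\Sigma}p_{l\tau}\Lambda^k_l(b_l+A_l^{-\top}s)=0\quad\text{for a.e. }s.\tag{B.9}$$

Define the classes by $C=\{l:\Sigma_l=\Sigma\}$. For $l\in C$, write $A_l=O_l\Sigma^{1/2}$ with $O_l$ orthogonal, and set $\iota_lz=O_lz+b_l$ and $u_C=\Sigma^{1/2}u$. With $z=\Sigma^{-1/2}s$, (B.9) says that $(p_{l\tau})_{l\in C}$ satisfies (B.5).

The restriction of $T(u)P(u)$ to $C$ is

$$e^{u^\top\Sigma u/2}\sum_\tau e^{\tau\cdot u}(p_{l\tau})_{l\in C},$$

so it satisfies (B.5) too. By Step (II), so does every element of $W(x)$, after a null set is removed from $\Omega$. ∎

## Appendix C. Proof of Theorem 3

The argument has four steps. Step (I) derives a first identity between the two models. Step (II) repeatedly halves it until the decoders match. Steps (III) and (IV) treat the drift and the prior.

### Step (I)

By condition 1, we may cancel the characteristic function of the noise on a dense set. By continuity, the two models give the same law to the corresponding window of $Y_t$. This is the only use of condition 1.

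Let $p_t$ and $p_t^*$ be the densities of $Z_t$ in the two models. If the laws of $(Y_t,\dots,Y_{t+k})$ agree, then (B.2) gives, for $\rho$-a.e. $x$,

$$\sum_jw^*_j(x)\,p^*_t(z^*_j(x))\,\Pi^{*k}\big(m^*(z^*_j(x))\big)-\sum_jw_j(x)\,p_t(z_j(x))\,\Pi^k\big(m(z_j(x))\big)=0.\tag{C.1}$$

Omit zero terms, and call the terms of the two sums *true* and *alternative*. There are at most $N$ true terms, and their points $m^*\circ z_j^*$ are diffuse by condition 3.

We show that $d=d^*$ and that the alternative points are diffuse too. Take $k=1$, an alternative term, and any piece on which it is present. Shrink this piece so that the set of terms is fixed. Choose also a piece of the $y$-space on which the active sheets are fixed and include an alternative sheet. Expand (C.1) using (B.3), and shrink both pieces by Lemma A.1 so that Lemma A.3 applies.

True summands are positive and alternative summands are negative. Hence a summand of the chosen term, with phase $u'\cdot v'$, shares its group with a true summand, with phase $u\cdot v$. The maps $u,v,v'$ are diffuse. Using (A.1), first with the increments of $v'$ and then with those of $u$, we obtain

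$$u'=Au+b,\qquad v=A^\top v'+b'$$

for a $d\times d^*$ matrix $A$. Since $v$ is diffuse, $A^\top$ is onto.

Write $v'=z_j$. As $y=f^*(v(y))$, the diffuse map $v'$ takes values in the Borel set

$$\{\zeta:\zeta=z_j(f^*(A^\top\zeta+b'))\}.$$

This set therefore has positive Lebesgue measure, and $A^\top$ is injective on it. By Fubini's theorem, $A^\top$ has trivial kernel. So $d=d^*$, $A$ is invertible, and $u'$ is diffuse.

By exhaustion, $m\circ z_j$ is diffuse on $\{w_j\,p_t(z_j)>0\}$. If at least three observations agree, we may take $t=1$. Since $p_1>0$ everywhere, $m$ is then nonsingular. Thus Proposition B.1 is available at every order used below.

A *balanced identity of order $k$* is a nonempty finite identity

$$\sum_lc_l\Lambda^k_l(\iota_lz)=0\quad\text{for a.e. }z,\tag{C.2}$$

where the $\iota_l$ are isometries, and the constants $c_l$ are positive for true terms and negative for alternative terms. Its *size* is the number of true terms. Taking total masses shows that both kinds of term occur.

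Suppose the models agree on $k+1$ observations. Apply Proposition B.1 to (C.1) with $t=0$, on a piece where the set of terms is fixed and nonempty. Evaluating the coefficients at one point $x$ and keeping one class, we obtain a balanced identity of order $k$ and size at most $N$.

### Step (II)

Call (C.2) *aligned* if all the maps $f_l\circ\iota_l$ agree a.e. An aligned identity gives (4) with $\iota=\iota_l\iota_{l'}^{-1}$, where $l$ is true and $l'$ is alternative.

By (B.4), for a.e. $z$ every block $J$ satisfies

$$\sum_{l\in J}c_l\Pi^{k-1}_l(m_l(\iota_lz))=0.\tag{C.3}$$

By total mass, each block contains a true term. In particular, an identity of size one is aligned.

Suppose that an identity of order $k\ge2$ and size $s$ is not aligned. On some piece, the partition into blocks is fixed and has at least two members. One block has at most $s/2$ true terms. Applying Proposition B.1 to its relation (C.3) gives a balanced identity of order $k-1$ and size at most $s/2$.

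Start at order $r+1$. Either we meet an aligned identity along the way, or after $r$ steps we have one of order $1$ and size at most $N/2^r<2$, which is aligned. This proves (a).

### Step (III)

Consider an aligned identity of order $k\ge2$ and size $s$. Then (C.3) holds a.e. with $J$ the full index set. By Proposition B.1 and exhaustion, almost all of $\mathbb R^d$ is covered by pieces on which this relation splits into classes. Each class gives a balanced identity of order $k-1$. There are two cases.

*Case 1: on every piece there is a single class, and its identity is aligned.* Choose a true index $l$ and an alternative index $l'$, and put $\iota=\iota_l\iota_{l'}^{-1}$. On each piece there are a map $u$ and isometries $\theta,\theta'$ such that

$$m^*(\iota_lz)=\theta(u(z)),\qquad m(\iota_{l'}z)=\theta'(u(z)),$$

and $f^*\circ\theta=f\circ\theta'=f^*\circ\iota\circ\theta'$ a.e. on $\mathbb R^d$. Hence $g=\iota\theta'\theta^{-1}$ belongs to $\Gamma$, and $\iota(m(\iota_{l'}z))=g(m^*(\iota\iota_{l'}z))$ on the piece. This gives (5).

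*Case 2: on some piece there are several classes, or one class whose identity is not aligned.* This cannot happen when $s=1$. If $k\ge3$, it yields a balanced identity of order at least $k-2$ and size at most $s/2$. To obtain it, take the class with fewest true terms in the first situation, and apply Step (II) in the second.

So, from order at least $3$, we either obtain (4) and (5), or halve the size at a cost of at most two orders. Starting from order $2r+2$, after at most $r$ halvings we reach size one and order at least $2$, where Case 1 holds. This proves (b).

If $\Gamma$ is trivial, start from order $r+2$. Step (II) gives an aligned identity of order at least $2$. Its true terms all have the same isometry, so they merge into one term. Case 1 then gives $\iota\circ m=m^*\circ\iota$ a.e., which is (6).

### Step (IV)

**Lemma C.1.** *Suppose that $f$ is at most $N$-to-one and has no nontrivial symmetry, that $m$ is nonsingular, and that $(f,m)$ is injective on a set of full measure. If $\psi$ is complex-valued and integrable, and $\int\psi(z)\Lambda^{r+1}(z)\,dz=0$, then $\psi=0$ a.e.*

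*Proof.* We may assume that $\psi$ is real. If $\psi\ne0$, then (B.2) gives, on some piece, a nonempty relation $\sum_lc_l(x)\Pi^k(u_l(x))=0$ with $k=r$ and at most $N$ terms. Its coefficients are nonzero, and its points are diffuse and pairwise distinct. By total mass, every relation of this kind has at least two terms.

If $k\ge1$, Proposition B.1 gives an identity (B.5) with nonzero coefficients and at least two isometries $\iota_l$, all distinct. As $f$ has no nontrivial symmetry, the maps $f\circ\iota_l$ do not all agree a.e. On some piece there is therefore a fixed block containing at most half of the terms.

This block gives a relation of order $k-1$. For a.e. $z$ its points $m(\iota_lz)$ are pairwise distinct, because the $\iota_lz$ are distinct and have the same image under $f$. So the new relation is of the same kind. After $r$ steps it has at most $N/2^r<2$ terms, a contradiction. ∎

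Under the assumptions of (c), we may take $\iota$ to be the identity by Proposition 1. The kernels $\Lambda^{r+1}$ of the two models then agree a.e., and Lemma C.1 with $\psi=p_\gamma-p_{\gamma^*}$ gives (7). ∎

## Appendix D. Proofs for the Practical Considerations

### D.1 Proof of Theorem 6

Step (I) of Appendix C uses $N$ only to bound the size. It gives a balanced identity of order $1$ from two observations, and of order $2$ from three. Two analytic maps $f_l\circ\iota_l$ either coincide or differ a.e., so the blocks are the same for a.e. $z$. By (B.4), a single block is itself an aligned identity of the same order. This gives (4), and the last paragraph of Step (III) gives (6). ∎

### D.2 Proof of Corollary 7

We may assume that $\iota$ is the identity. Let $g\in\Gamma$ be nontrivial, with linear part $O$. By Lemma 2, $g$ has order at most $N$, and so is not a translation. Hence $O$ has an eigenvalue that is a nontrivial root of unity of order at most $N$, and

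$$\|O-I\|\ge2\sin(\pi/N)\ge4/N.$$

Suppose that $m=g\circ m^*$ on a piece. At a density point where both maps are differentiable, $Dm=O\,Dm^*$, that is, $(O-I)Dm^*=\Delta(D\mu-D\mu^*)$. Therefore

$$\|O-I\|\le\frac{2\kappa\Delta}{1-\kappa\Delta}<\frac4N,$$

a contradiction. Since $\Gamma$ is finite, (5) gives $m=m^*$ a.e. ∎

### D.3 Proof of Theorem 8

We follow the method of [5], with the normalization of Appendix B. Let

$$F(\omega,\eta)=\mathbb E\exp\big(i\omega\cdot Y_0+i\eta\cdot(Y_1,\dots,Y_{r+2})\big),$$

and define $F^*$ likewise. Both are entire of exponential type, since the decoders are bounded.

We first show that $F(\omega,\cdot)\not\equiv0$ for every complex $\omega$. Let $\nu$ be the image of the complex measure $e^{i\omega\cdot f}p_\gamma\,dz$ under $m$. It is nonzero because $m$ is injective, so $\psi=G*\nu$ is nonzero. The function $F(\omega,\cdot)$ is the Fourier transform of $\int\psi\Lambda^{r+2}\,dz$, which is nonzero by Lemma C.1. The same holds for $F^*$.

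Near the real origin, the characteristic functions $H,H^*$ of the noises do not vanish. Eliminating them from the equality of the observed laws gives

$$F^*(\omega,\eta)F(\omega,0)F(0,\eta)=F(\omega,\eta)F^*(\omega,0)F^*(0,\eta),$$

and this extends to all complex arguments.

Given $\omega_0$, choose $\eta$ such that $F$ and $F^*$ are nonzero at both $(\omega_0,\eta)$ and $(0,\eta)$. The identity shows that $\alpha(\omega)=F^*(\omega,0)/F(\omega,0)$ extends holomorphically, without zeros, near $\omega_0$. Thus $\alpha$ is entire and has no zeros.

On each complex line through the origin, $F(\cdot,0)$ and $F^*(\cdot,0)$ therefore have the same zeros, with multiplicity. By Hadamard's factorization theorem, $\alpha$ is an exponential on each such line. Its derivative at the origin gives $\alpha(\omega)=e^{ic\cdot\omega}$, with $c=\mathbb EY_0^*-\mathbb EY_0$.

Since $F(\cdot,0)$ is nonzero on a dense set of real arguments, $H(\omega)=e^{ic\cdot\omega}H^*(\omega)$ for all real $\omega$. So $\epsilon$ has the law of $\epsilon^*+c$. Cancelling the noise near the origin and continuing analytically shows that $(Y_t+c)_{t\le r+2}$ has the law of $(Y^*_t)_{t\le r+2}$. Theorem 3, applied without noise to the decoders $f+c$ and $f^*$, completes the proof. ∎
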